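# A Convergent Hierarchy of Fixpoint Approximations for Strategic Abilities under Imperfect Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Model checking of $\mathrm{ATL}_{ir}$, the logic of uniform memoryless strategies, is intractable. Jamroga, Knapik and Kurpiewski enclosed every formula between a lower and an upper fixpoint approximation. Their bounds may disagree on very small models, and the lower one is NP-hard for coalitions.

We replace this pair of bounds by a sequence of nested pairs that converges to the exact semantics. On explicit models, level $k$ is computable in time $|\varphi|\cdot|M|^{O(k+1)}$, for coalitions of any size. For single agents, and for coalitions whose members have the same information, level 0 is at least as tight as the earlier bounds. It also decides instances that no translation into their calculus can decide.

The bounds are exact at level $3w+1$, where the width $w$ measures how the uniformity constraints interact. We also study how far this guarantee can be improved. For one agent, on every information layout of width $w\ge4$ with a large enough number $b$ of states per vertex, the level needed in the worst case lies between $\Omega(bw/\log w)$ and $O(bw)$.

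## 1 Introduction

Alternating-time temporal logic [3] describes what groups of agents can enforce. With imperfect information and memoryless strategies, its model checking problem is $\Delta_2^P$-complete [15, 25], and the usual fixpoint equivalences fail [9]. Jamroga, Knapik and Kurpiewski [17] responded with two translations satisfying
$$tr(\varphi)\Rightarrow\varphi\Rightarrow TR(\varphi).$$
Both are tractable for single agents, while for coalitions the complexity lies between NP and $\Delta_2^P$. If the bounds disagree, the method gives no answer. On the question of when the lower bound is exact, [17] provides a necessary condition.

The approach was developed in [18] and adapted to agents' local models in [20]. Other work searches the strategy space using dominance [19, 21], isolates easy cases with extreme epistemic structure [16], or approximates perfect recall by bounded recall [6]. Sum-of-squares methods have been applied to imperfect-recall game trees [27]. We know of no earlier sequence of polynomial-time lower and upper bounds for $\mathrm{ATL}_{ir}$ with a structural guarantee of exactness.

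In this paper we construct such a sequence:
$$tr_0(\varphi)\Rightarrow tr_1(\varphi)\Rightarrow\cdots\Rightarrow\varphi\Rightarrow\cdots\Rightarrow TR_1(\varphi)\Rightarrow TR_0(\varphi).$$
We first show that the calculus of [17] cannot close the gap. We then take fixpoints over *views*, which are fragments of a strategy determined by $k$ choices. Theorem 1 proves correctness, polynomial complexity at each level, and exactness at a level linear in the width. These hold for all coalitions and all formulae, on finite models that may contain cycles. The theorem also shows that level 0 subsumes [17] when coalition members have the same information. Theorem 2 shows that the width governs the required level on every layout, up to a logarithmic factor.

Several tools come from constraint satisfaction. The upper bound is a form of local consistency [10, 12], and the lower bound is a dynamic program over separators in the style of [4]. Our width adapts the idea of Adler's closure tree-width [1], where a separator pays only for the variables that determine it. Causal treewidth [13] and backdoor treewidth [14] are related. What makes these ideas applicable here is that a few labels determine a whole subgame by solving it with perfect information.

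## 2 Verifying Strategic Ability

### 2.1 Models and Logic

A *model* $M$ is a finite concurrent epistemic game structure. It has agents, states $St$, a valuation of propositions, nonempty action sets $d_a(q)$, a deterministic transition function on action profiles, and equivalences $\sim_a$ such that $q\sim_a q'$ implies $d_a(q)=d_a(q')$. Its size $|M|$ is the length of an explicit description, including the transition table.

For a coalition $A$ and a joint action $\alpha$ of $A$ at $q$, let $post(q,\alpha)$ be the set of possible next states. Let $[q]_E$ be the image of $q$ under $\bigcup_{a\in A}\sim_a$, and let $[q]_C$ be its class under the transitive closure of that relation. For $A=\emptyset$ both are $\{q\}$. The operators $E_A$ and $C_A$ quantify over these sets.

A *uniform strategy* chooses an available action for each $a\in A$ and each class of $\sim_a$. Formulae of $\mathrm{ATL}_{ir}$ are built from propositions by $\neg$, $\wedge$ and $\langle\!\langle A\rangle\!\rangle\gamma$, where $\gamma$ is $\mathsf X\varphi$, $\mathsf G\varphi$ or $\psi\,\mathsf U\,\varphi$. The formula $\langle\!\langle A\rangle\!\rangle\gamma$ holds at $q$ if one uniform strategy enforces $\gamma$ on all paths from $[q]_E$. We write $\langle\!\langle A\rangle\!\rangle_{Ir}$ for the perfect information modality and $\langle A\rangle$ for $\langle\!\langle A\rangle\!\rangle\mathsf X$.

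### 2.2 The Known Approximations

The *steadfast* formula $\langle A\rangle^\bullet\chi$ holds at $q$ if some uniform strategy makes every path from $[q]_C$ reach $\chi$ at a position $i\ge1$, with all earlier positions in $[q]_C$. The restriction $i\geq 1$ is implicit in [17]; without it, the translation of $\mathsf G$ below would be unsound.

The translations of [17] fix propositions and commute with $\wedge$. They satisfy $tr(\neg\varphi)=\neg TR(\varphi)$ and $TR(\neg\varphi)=\neg tr(\varphi)$, and
$$\begin{aligned}
tr(\langle A\rangle\varphi)&=\langle A\rangle tr(\varphi),\\
tr(\langle\!\langle A\rangle\!\rangle\mathsf G\varphi)&=\nu Y.\,\big(C_A tr(\varphi)\wedge\langle A\rangle^\bullet Y\big),\\
tr(\langle\!\langle A\rangle\!\rangle\psi\,\mathsf U\,\varphi)&=\mu Y.\,\big(E_A tr(\varphi)\vee(C_A tr(\psi)\wedge\langle A\rangle^\bullet Y)\big),\\
TR(\langle\!\langle A\rangle\!\rangle\gamma)&=E_A\langle\!\langle A\rangle\!\rangle_{Ir}TR(\gamma).
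\end{aligned}$$
Here and below, a translation applied to $\gamma$ is applied to its arguments.

## 3 Lower and Upper Bounds for Abilities

### 3.1 Trying to Stay within the Mu-Calculus

One might hope to close the gap by a cleverer formula. Let $\mathcal C$ be the full $\mu$-calculus with the knowledge operators and the modalities $\langle B\rangle$, $\langle B\rangle^\bullet$ and $\langle\!\langle B\rangle\!\rangle_{Ir}\mathsf X$, for all coalitions $B$. It expresses $tr$ and $TR$. Put $\varphi_0=\langle\!\langle a\rangle\!\rangle\mathsf G\,\mathit{safe}$.

In all our examples, *good* and *bad* states are absorbing, and *safe* fails exactly at bad states. Unmentioned epistemic classes are singletons, and an agent has one action wherever no choice is described.

In model $M_1$, an opponent moves from $q_0$ to $s_0$ or $s_1$, where $s_0\sim_a s_1$. At $s_i$, agent $a$ chooses a bit. The bit $i$ leads to good and the other bit leads to bad. Model $M_2$ has a second copy $\{s_0',s_1'\}$ of this class, and the opponent's moves lead to $s_0$ and $s_1'$. Thus $\varphi_0$ is false in $M_1,q_0$ and true in $M_2,q_0$.

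**Proposition 1.** *Every sentence of $\mathcal C$ that is a lower bound for $\varphi_0$ on all models is false in $M_2,q_0$. Every sentence of $\mathcal C$ that is an upper bound on all models is true in $M_1,q_0$.*

*Proof.* The map $\pi:M_2\to M_1$ that erases primes preserves propositions, actions and transitions. It maps each common knowledge class isomorphically onto such a class. A transition stays in its class exactly when its image does.

Each modality of $\mathcal C$ inspects only one class and the transitions from its states, so it commutes with $\pi^{-1}$. The same holds for Boolean operations and, by induction on approximants, for fixpoints. Hence $q_0$ satisfies the same sentences in both models. ∎

### 3.2 Residual Arenas

Fix a *query*: does $\langle\!\langle A\rangle\!\rangle\gamma$ hold at $q_0$, where $\gamma$ is $\mathsf XP$, $\mathsf GP$ or $P\,\mathsf U\,Q$ for sets $P,Q\subseteq St$? We treat the three cases together.

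An *arena* has nodes $V$, initial nodes $I$, a type $\varepsilon\in\{0,1\}$, and variables with finite domains. Each node $v$ has a set of variables, called its *scope*. Each assignment $\alpha$ to that scope gives a successor set $\delta(v,\alpha)\subseteq V\cup\{\bot\}$.

An assignment $\sigma$ to all variables thus selects a successor set at every node. It *wins* from a set of nodes if no $\sigma$-path from that set reaches $\bot$ and, when $\varepsilon=1$, no such path is infinite. The arena is *solvable* if some $\sigma$ wins from $I$.

In the arena of our query, the scope of $q$ consists of the variables $(a,[q]_{\sim_a})$ for $a\in A$, with domains $d_a(q)$. We put $I=[q_0]_E\cap V$, and:

| Goal | $V$ | $\varepsilon$ | $\delta(q,\alpha)$ |
|---|---|---|---|
| $\mathsf XP$ | $[q_0]_E$ | 0 | $\emptyset$ if $post(q,\alpha)\subseteq P$, otherwise $\{\bot\}$ |
| $\mathsf GP$ | $St$ | 0 | $post(q,\alpha)$, with $\bot$ added if $q\notin P$ |
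| $P\,\mathsf U\,Q$ | $St\setminus Q$ | 1 | $post(q,\alpha)\setminus Q$, with $\bot$ added if $q\notin P$ |

Assignments are uniform strategies, so the query is true iff its arena is solvable.

A *cell* is a nonempty set $V\cap[q]_C$. Different cells use disjoint sets of variables. A cell is *small* if its variables have at most $|M|$ joint assignments. If all members of $A$ have the same relation, then every cell is small.

We simplify the arena in three steps.

**(R1) Remove cells that are won outright.** Define $Z$ as follows.

- For $\varepsilon=0$, it is the greatest union of small cells, each of which has an assignment sending all its successors into $Z$.
- For $\varepsilon=1$, it is the least union of small cells containing every small cell $X$ that has an assignment with all successors in $X\cup Z$ and no cycle inside $X$.

Delete $Z$ from $V$, from $I$ and from all successor sets.

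**(R2) Merge nodes that are reached together.** Delete the nodes unreachable from $I$ when arbitrary choices are allowed at each step. Let $\equiv$ be the coarsest equivalence on the rest such that $v\equiv v'$ implies:

- $v$ and $v'$ have the same scope, and both or neither are initial;
- if $v\in\delta(u,\alpha)$, then $v'\in\delta(u',\alpha)$ for some $u'\equiv u$.

This is a backward bisimulation. Take the quotient, giving each block the successors of all its members.

**(R3) Remove nodes that are lost outright.** A node is *hopeless* if it cannot be won even when assignments are chosen independently at each node. Replace hopeless nodes by $\bot$. If an initial node is hopeless, return instead the *losing arena*, which has one initial node with empty scope and successor $\bot$.

The result is the *residual arena*. It is computable in polynomial time by fixpoint iteration and partition refinement.

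**Proposition 2.** *Read $P$ and $Q$ as propositions.*

1. *The query is true iff its residual arena is solvable.*
2. *If all cells are small and $tr(\langle\!\langle A\rangle\!\rangle\gamma)$ holds at $q_0$, the residual arena is empty.*
3. *If $TR(\langle\!\langle A\rangle\!\rangle\gamma)$ fails at $q_0$, the residual arena is the losing arena.*

*Proof.* **Case 1.** Combine the witnessing assignments of the cells of $Z$ into $\sigma_Z$. For $\varepsilon=1$, use the witness from the stage at which the cell enters $Z$. Then $\sigma_Z$ wins from $Z$ and never leaves it. Its variables do not occur outside $Z$, so (R1) preserves solvability.

For (R2), every $\sigma$-path projects to the quotient. Conversely, take a finite $\sigma$-path of blocks starting in an initial block. By induction on its length, every member of its last block ends a $\sigma$-path of the same length from $I$. Thus reachability of $\bot$ is preserved. So is the existence of arbitrarily long paths, and hence of infinite ones.

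Finally, a winning assignment never visits a hopeless node, which justifies (R3).

**Case 2.** It suffices to show $I\subseteq Z$. For $\mathsf X$, the arena is one cell, and $\langle A\rangle P$ supplies an assignment with no successors.

For $\mathsf G$, the greatest fixpoint $Y$ in $tr$ is a union of cells contained in $P$. The steadfast witness on such a cell sends each successor into that cell or into $Y$, hence into $Y$. Therefore $I\subseteq Y\subseteq Z$.

For $\mathsf U$, let $Y_j$ be the approximants of the least fixpoint. We show by induction that $q\in Y_j$ implies $[q]_E\subseteq Q\cup Z$. Let $q\in Y_{j+1}$. The claim is clear if $E_AQ$ holds at $q$. Otherwise $[q]_C\subseteq P$, and some strategy witnesses $\langle A\rangle^\bullet Y_j$.

Suppose that $X=[q]_C\setminus Q$ is a cell outside $Z$. By induction $Y_j\subseteq Q\cup Z$, so $X$ is disjoint from $Y_j$. Under the witness, arena successors of $X$ lie in $X\cup Z$. No cycle lies inside $X$, since it would avoid $Y_j$ forever. Hence $X\subseteq Z$, a contradiction.

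**Case 3.** A perfect information strategy winning from a block lifts to all members of the block, and can be continued by $\sigma_Z$. So if no initial block is hopeless, $E_A\langle\!\langle A\rangle\!\rangle_{Ir}\gamma$ holds at $q_0$. ∎

### 3.3 Views

From now on we work in the residual arena. A variable is *shared* if it has at least two values and belongs to at least two nodes' scopes. Let $T$ be the set of shared variables. The *dependency graph* $G$ has vertex set $V\cup T$. It has an arc from each node to every node that is a possible successor, and to every shared variable in its scope. We call the members of $T$ *terminals*.

The following notions make sense in any digraph with terminals. The *closure* of a vertex set $C$ is
$$cl(C)=\{v:\text{every directed path from }v\text{ to }T\text{ meets }C\}.$$
Paths of length zero count. Closure is monotone, $C\subseteq cl(C)$, and $cl(T)$ contains every vertex. A vertex of $cl(C)\setminus C$ is not a terminal, and all its out-neighbours lie in $cl(C)$.

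A *$C$-region* is a connected component of the undirected graph underlying $G-cl(C)$. For a region $K$, let $\partial K$ be the set of its neighbours outside $K$. Thus $\partial K\subseteq cl(C)$.

A *label* of a terminal is one of its values. A label of a node is either $\infty$ or a pair $(r,\alpha)$, where $r\in\{0,\dots,\varepsilon|V|\}$ and $\alpha$ assigns its scope. We call $\infty$, respectively $r$, the *rank*. A labelling of a vertex set is *consistent* if it satisfies all the following constraints that lie within that set:

- **(C1)** Initial nodes have finite rank. If $v$ has label $(r,\alpha)$, then $\bot\notin\delta(v,\alpha)$.
- **(C2)** If $v$ has label $(r,\alpha)$ and $x$ is a terminal in its scope, then $x$ has label $\alpha(x)$.
- **(C3)** If $v$ has label $(r,\alpha)$ and $v'\in\delta(v,\alpha)$, then $v'$ has rank at most $r-\varepsilon$.

Each constraint concerns one vertex or one arc.

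A labelling of $C$ has a *completion* on $cl(C)$. The ranks on $cl(C)\setminus C$ are the least solution of the monotone system
$$\rho(v)=\min_\alpha\ \max_{v'\in\delta(v,\alpha)}\big(\rho(v')+\varepsilon\big).\tag{1}$$
Here $\alpha$ ranges over the assignments that agree with the given terminal labels, and ranks on $C$ are held fixed. We put $\rho(\bot)=\infty$ and $\max\emptyset=0$, and read values above $\varepsilon|V|$ as $\infty$. A node of finite rank receives the first minimizing $\alpha$ in a fixed order.

A *$k$-view* is a pair $(C,f)$, where $|C|\le k$ and $f$ is a consistent labelling of $cl(C)$ that is the completion of $f|_C$. A view may cover most of the arena, but there are only $|M|^{O(k)}$ of them.

**Proposition 3.**

1. *A consistent labelling of all of $G$ yields a winning assignment.*
2. *If the arena is solvable, there is a labelling $f$ such that $(C,f|_{cl(C)})$ is a $|C|$-view for every $C$.*

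*Proof.* **Case 1.** Give each shared variable its label. Any other variable has one value or occurs at no more than one node. In the latter case, follow that node's label if it is finite. By (C2), the resulting assignment agrees with every finite label. By (C1) and (C3), its paths from $I$ stay among nodes of finite rank and avoid $\bot$. For $\varepsilon=1$, ranks strictly decrease along them.

**Case 2.** Let $\sigma$ win, and let $f$ be the completion of $\sigma|_T$, with ranks $\rho$. Write $\Phi$ for the right-hand side of (1) on all of $V$.

Define $\rho_0$ to be $\infty$ on nodes that $\sigma$ does not reach from $I$. On the other nodes let it be 0 if $\varepsilon=0$, and the length of the longest $\sigma$-path from the node if $\varepsilon=1$. Then $\Phi(\rho_0)\le\rho_0$, so $\rho\le\rho_0$. Initial nodes therefore have finite rank. The other constraints follow from (1), so $f$ is consistent.

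Now fix $C$, and let $\rho'$ be the ranks of the completion of $f|_C$, extended by $\rho$ outside $cl(C)$. Since $\rho$ solves the local system, $\rho'\le\rho$. On $cl(C)\setminus C$ we have $\Phi(\rho')=\rho'$. Elsewhere $\Phi(\rho')\le\Phi(\rho)=\rho=\rho'$. Minimality of $\rho$ gives $\rho\le\rho'$. Thus the ranks agree, and so do the first minimizing assignments. ∎

### 3.4 Two Fixpoints over Views

**The upper bound.** Let $\mathcal U_k$ be the greatest set of $k$-views with the following property. For every $(C,f)\in\mathcal U_k$ and every $D$ with $|D|\le k$, some $(D,f')\in\mathcal U_k$ agrees with $f$ on $cl(C)\cap cl(D)$. We say that $\mathrm{Up}_k$ holds if $\mathcal U_k\ne\emptyset$.

**The lower bound.** The *tasks* of a $k$-view $(C,f)$ are the pairs $(K,f|_{\partial K})$, where $K$ is a $C$-region. Let $\mathcal L_k$ be the least set of tasks closed under this rule:

> Add $(K,g)$ if there is a $k$-view $(D,f)$ such that $\partial K\subseteq cl(D)$, $f|_{\partial K}=g$, and $(K',f|_{\partial K'})\in\mathcal L_k$ for every $D$-region $K'\subseteq K$.

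We say that $\mathrm{Low}_k$ holds if some $k$-view has all its tasks in $\mathcal L_k$.

**Proposition 4.** *$\mathrm{Low}_k$ implies that the query is true, which implies $\mathrm{Up}_k$. Both conditions are decidable in time $|M|^{O(k+1)}$.*

*Proof.* We show by induction on derivations that, for $(K,g)\in\mathcal L_k$, the labelling $g$ extends consistently to $K\cup\partial K$. Let $(D,f)$ witness the rule. Since $\partial K\subseteq cl(D)$, every $D$-region meeting $K$ lies inside $K$. Use $f$ on $(K\cup\partial K)\cap cl(D)$, and use the inductive extension on each such region $K'$. Every relevant vertex or arc lies within $cl(D)$ or within some $K'\cup\partial K'$, so the result is consistent.

The same gluing, applied to a witness for $\mathrm{Low}_k$, labels all of $G$ consistently. The query is then true by Propositions 3(1) and 2(1).

If the query is true, the views in Proposition 3(2) agree pairwise. Those with $|C|\le k$ therefore belong to $\mathcal U_k$.

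Finally, completions and regions take polynomial time to compute. Both fixpoints are monotone iterations on sets of size $|M|^{O(k+1)}$. ∎

## 4 Discussion & Properties

### 4.1 When Do the Bounds Meet?

The *width* of a digraph with terminals is the least $w$ with the following property. For every nonnegative weighting of the vertices, there is a set $S$ with $|S|\le w$ such that each $S$-region has at most half the total weight. The width of a query is that of its dependency graph.

The width is at most $|T|$. By the usual balanced separator property, it is also at most the treewidth plus one. It can be far smaller than both.

**Example 1.** Take a complete digraph on $v_1,\dots,v_n$, with an arc to a terminal $x$. Add vertices $u_i$, each pointing to $v_i$ and to its own terminal $x_i$. Add a root $r$ pointing to every $u_i$. The treewidth and the number of terminals grow with $n$. However, the $\{r,x\}$-regions are the pairs $\{u_i,x_i\}$, and adding one $x_i$ to the separator removes the heaviest of them. The width is at most 3.

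The next lemma adapts a separator argument from [2, 24] to our closure. Say that $S$ *splits* $W$ if $|S|<|W|$ and $|S|+|W\cap L|<|W|$ for every $S$-region $L$.

**Lemma 1.** *Let $p\ge1$, and suppose every set of $p$ vertices is split by a set of at most $s$ vertices.*

1. *Let $K$ be a $C$-region with $|C|<p$. There is $D\supseteq C$, with $|D|\le p+s$ and $D\cap K\ne\emptyset$, such that every $D$-region is a $C'$-region for some $C'\subseteq D$ with $|C'|<p$.*
2. *The width is at most $p+s$.*

*Proof.* **Case 1.** Choose $v\in K$ and put $W=C\cup\{v\}$. If $|W|<p$, take $D=C'=W$. Otherwise let $S$ split $W$, with $|S|\le s$, and put $D=W\cup S$.

A $D$-region $K'$ lies in some $S$-region $L$. Put $C'=S\cup(W\cap L)$, so that $|C'|<p$. The set $K'$ is connected and avoids $cl(C')$, so it remains to show $\partial K'\subseteq cl(C')$.

Suppose that $u\in\partial K'$ has a directed path to $T$ avoiding $C'$. This path avoids $S$, so all its vertices lie outside $cl(S)$. As $u$ is adjacent to $K'\subseteq L$, the path lies in $L$. It avoids $W\cap L$, hence all of $D$. This contradicts $u\in cl(D)$.

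**Case 2.** Call a region *heavy* if it has more than half the weight. If no $\emptyset$-region is heavy, we are done. Otherwise choose a smallest heavy $C$-region $K$ among all $C$ with $|C|<p$, and take $D$ from Case 1. A heavy $D$-region would meet $K$ and so be a proper subset of $K$. It would also be a $C'$-region with $|C'|<p$, contrary to the choice of $K$. ∎

**Proposition 5.** *For a query of width $w$ and any $k\ge\min(|T|,3w+1)$, both $\mathrm{Low}_k$ and $\mathrm{Up}_k$ are equivalent to the truth of the query.*

*Proof.* By Proposition 4, it suffices to derive $\mathrm{Low}_k$ from $\mathrm{Up}_k$. If $k\ge|T|$, then $\mathcal U_k$ contains a view $(T,f)$, and this view has no tasks.

Let $k\ge3w+1$. Given a set of $2w+1$ vertices, weight its members by 1 and all other vertices by 0. This shows that it is split by at most $w$ vertices. So Lemma 1 applies with $p=2w+1$ and $s=w$.

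We claim that $(K,f|_{\partial K})\in\mathcal L_k$ whenever $(C,f)\in\mathcal U_k$, $|C|\le2w$, and $K$ is a $C$-region. The proof is by induction on $|K|$.

Take $D$ from Lemma 1. Some $(D,f')\in\mathcal U_k$ agrees with $f$ on $cl(C)\supseteq\partial K$. Let $K'\subseteq K$ be a $D$-region. It is smaller than $K$, and it is a $C'$-region for some $C'\subseteq D$ with $|C'|\le2w$. Some $(C',f'')\in\mathcal U_k$ agrees with $f'$ on $cl(C')\supseteq\partial K'$. By induction, $(K',f'|_{\partial K'})\in\mathcal L_k$. The rule for $\mathcal L_k$, applied with $(D,f')$, proves the claim.

Finally, $\mathcal U_k$ contains a view with $C=\emptyset$. By the claim, it witnesses $\mathrm{Low}_k$. ∎

Neither fixpoint needs the width or a decomposition as input.

### 4.2 Models of Perfect Recall

The authors of [17] suggest that perfect recall partly explains why their bounds matched in the voting experiments. For the present bounds there is a guarantee of this kind.

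**Proposition 6.** *Suppose that all members of $A\neq\emptyset$ have the same relation $\sim$, and that*
$$r\in post(q,\alpha)\text{ and }r\sim r'\quad\text{imply}\quad r'\in post(q',\alpha)\text{ for some }q'\sim q.$$
*For a goal $P\,\mathsf U\,Q$, suppose also that $Q$ is a union of classes. Then $\mathrm{Low}_0$ and $\mathrm{Up}_0$ are exact.*

*Proof.* After (R1), both $V$ and $I$ are unions of classes. By the displayed condition and induction on path length, so is the set of reachable nodes. On this set, $\sim$ satisfies the conditions of (R2). Each class therefore becomes one node, and $T=\emptyset$. Apply Proposition 5. ∎

**Example 2.** Return to Section 3.1. In $M_1$, step (R2) merges $s_0$ and $s_1$. In $M_2$, it deletes $s_1$ and $s_0'$. In both cases $T=\emptyset$. Level 0 thus refutes $\varphi_0$ in $M_1$ and proves it in $M_2$. By Proposition 1, no sound translation into $\mathcal C$ does either.

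## 5 Approximation Semantics for $\mathrm{ATL}_{ir}$

Let $\langle\!\langle A\rangle\!\rangle_k^-\gamma$ and $\langle\!\langle A\rangle\!\rangle_k^+\gamma$ hold at $q$ when the corresponding query satisfies $\mathrm{Low}_k$ and $\mathrm{Up}_k$, respectively. The translations $tr_k$ and $TR_k$ fix propositions, commute with $\wedge$, and satisfy
$$tr_k(\neg\varphi)=\neg TR_k(\varphi),\qquad TR_k(\neg\varphi)=\neg tr_k(\varphi),$$
$$tr_k(\langle\!\langle A\rangle\!\rangle\gamma)=\bigvee_{j\le k}\langle\!\langle A\rangle\!\rangle_j^-\,tr_j(\gamma),\qquad TR_k(\langle\!\langle A\rangle\!\rangle\gamma)=\bigwedge_{j\le k}\langle\!\langle A\rangle\!\rangle_j^+\,TR_j(\gamma).$$

Consider the queries given by the strategic subformulae of $\varphi$ at all states, with arguments interpreted exactly. Let $w(M,\varphi)$ be their largest width, and let $t(M,\varphi)$ be their largest number of shared variables.

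**Theorem 1.** *For every model $M$, every $\mathrm{ATL}_{ir}$ formula $\varphi$ and every $k\ge0$, the following hold at all states.*

1. $tr_k(\varphi)\Rightarrow tr_{k+1}(\varphi)\Rightarrow\varphi\Rightarrow TR_{k+1}(\varphi)\Rightarrow TR_k(\varphi)$.
2. *Both $tr_k(\varphi)$ and $TR_k(\varphi)$ can be model checked in time $|\varphi|\cdot|M|^{O(k+1)}$.*
3. *If $k\ge\min\big(t(M,\varphi),\,3w(M,\varphi)+1\big)$, then $tr_k(\varphi)\Leftrightarrow\varphi\Leftrightarrow TR_k(\varphi)$.*
4. *If the members of each coalition in $\varphi$ have the same relation, then $tr(\varphi)\Rightarrow tr_0(\varphi)$ and $TR_0(\varphi)\Rightarrow TR(\varphi)$. Both implications can be strict, already for one agent.*

*Proof.* **Case 1.** Use induction on $\varphi$. The Boolean cases are immediate. For a strategic formula, nesting of the levels holds by definition. Soundness follows from Proposition 4, the induction hypothesis, and monotonicity of the exact modalities in their arguments.

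**Case 2.** Tabulate both bounds for every subformula, state and level $j\le k$. This takes $O((k+1)|\varphi||St|)$ applications of Proposition 4.

**Case 3.** By induction, the arguments of a strategic subformula are evaluated exactly at level $k$. By Proposition 5, its disjunct and conjunct with $j=k$ are exact. The remaining ones are sound.

**Case 4.** All cells are small. The empty arena satisfies $\mathrm{Low}_0$, and the losing arena fails $\mathrm{Up}_0$. Proposition 2 therefore gives both implications for a single modality with fixed arguments. Induction extends them to all formulae, because the strategic clauses of $tr$ and $TR$ are monotone in their arguments. Example 2 gives strictness. ∎

For arbitrary coalitions, one may use $tr\vee tr_k$ and $TR\wedge TR_k$, at the additional cost of evaluating the bounds of [17]. Two standard reductions show that some such cost is unavoidable, and that the exponent in Theorem 1 has the right order.

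**Proposition 7.**

1. *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time lower bound for $\langle\!\langle1,2\rangle\!\rangle\mathsf G\,\mathit{safe}$ is at least as tight as $tr$ on all models.*
2. *Under the Exponential Time Hypothesis, no algorithm decides $\varphi_0$ on models with $w(M,\varphi_0)\le w$ in time $g(w)|M|^{o(w)}$, for any computable $g$.*

*Proof.* **Case 1.** Given a graph, let an opponent choose a state $(u,v)$, where $u=v$ or $uv$ is an edge. Agent 1 sees only $u$, agent 2 sees only $v$, and each names one of three colours. They reach good if the colours are equal for $u=v$, or different for an edge. Otherwise they reach bad.

The formula holds initially iff the graph is 3-colourable. In that case $St\setminus\{\mathit{bad}\}$ is a post-fixpoint of the operator defining $tr$, so $tr$ holds too. Any bound between them therefore decides 3-colourability.

**Case 2.** Given an $n$-vertex graph, let an opponent choose a vertex $u$ and move to $(1,u)$. At $(i,u)$, agent $a$ sees only $i$ and names a vertex. If that vertex dominates $u$, play moves to good. Otherwise it moves to $(i+1,u)$, or to bad when $i=w$.

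There are at most $w$ shared variables, and $\varphi_0$ holds initially iff there is a dominating set of size at most $w$. Under the hypothesis, this cannot be decided in time $g(w)n^{o(w)}$ [11]. ∎

## 6 How Many Levels Are Needed?

Proposition 7 concerns particular families of models. We now show that width controls the hierarchy on every pattern of transitions and uncertainty.

A *layout* is a digraph $H$ with terminals and a root from which every vertex is reachable. An *$(H,b)$-model* has its states partitioned into groups of at most $b$ states, one group per vertex of $H$. Transitions stay within a group or follow an arc of $H$. Each epistemic class lies in one group, and only terminal groups may contain classes with more than one state.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every layout $H$ of width $w$:*

1. *On all $(H,b)$-models, level $3(m+1)bw+1$ is exact for all formulae with coalitions of size at most $m$.*
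2. *If $w\ge4$ and $b$ is large enough in terms of $H$, there is an $(H,b)$-model and a state where $\varphi_0$ is false but $TR_k(\varphi_0)$ is true for all $k\le c\,bw/\log w$.*

For Case 2 we route a hard formula through $H$. This follows the plan of Marx's treewidth lower bound [23], with a metric argument as in [22]. The additional difficulty is that a choice can be stored only at a terminal and read only along a directed path.

### 6.1 Routing through Terminals

Let $H^*$ have two copies $h^\downarrow,h^\uparrow$ of each vertex $h$. A similar doubling is used for treks in [26]. Its arcs are:

- $h^\downarrow\to h'^\downarrow$ and $h'^\uparrow\to h^\uparrow$, for every arc $h\to h'$ of $H$;
- $h^\uparrow\to h^\downarrow$, for every vertex $h$;
- $t^\downarrow\to t^\uparrow$, for every terminal $t$.

A *wire* from $u$ to $u'$ is a simple directed path from $u^\downarrow$ to $u'^\uparrow$. It *visits* $h$ if it contains a copy of $h$.

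We use Bourgain's theorem in the following form [8, 22]. Every pseudometric $dist$ on $p\ge2$ points has a distribution over 1-Lipschitz real functions $\xi$ such that $dist(u,u')\le O(\log p)\,\mathbb E|\xi(u)-\xi(u')|$ for all $u,u'$.

**Lemma 2.** *If $H$ has width $w\ge4$, there is a nonempty vertex set $W$ and, for each pair in $W^2$, a distribution on wires joining that pair, with the following property. A random wire for a uniformly random pair visits any given vertex with probability at most $\eta$, where $\eta=O(\log w/w)$.*

*Proof.* Put $p=\lfloor w/2\rfloor$. Since $2p-1<w$, Lemma 1(2) gives a set $W$ of size $p$ that no set splits. Thus, whenever $|S|<p$, some $S$-region omits at most $|S|$ members of $W$.

The copies of an $S$-region $L$ induce a strongly connected subgraph of $H^*$. Indeed, every $h\in L$ has a path to a terminal inside $L$, so $h^\downarrow$ and $h^\uparrow$ reach each other. Each arc inside $L$ then gives connections in both directions. Taking $S=\emptyset$ shows that every pair in $W^2$ has a wire.

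Let $X,Y\subseteq W$ be disjoint, each of size $r=\lfloor p/2\rfloor$. Fewer than $r$ vertices of $H^*$ project to a set $S$ with $|S|<r$. Some $S$-region meets both $X$ and $Y$, so these vertices do not separate $X^\downarrow$ from $Y^\uparrow$. By Menger's theorem, $r$ vertex-disjoint wires match $X$ with $Y$.

Fix a probability distribution $\ell$ on the vertices of $H$. Give both copies of $h$ length $\ell(h)$. For $u\ne u'$ in $W$, let $dist(u,u')$ be the least length of a wire, and put $dist(u,u)=0$. This is a pseudometric: wires can be reversed by exchanging the two copies, and concatenated through $u'^\uparrow\to u'^\downarrow$.

Let $\xi$ be 1-Lipschitz on $W$, with median $\theta$. Take for $X$ and $Y$ the $r$ lowest and the $r$ highest points. Disjoint wires have total length at most 2, so
$$\sum_{u\in W}|\xi(u)-\theta|=\sum_{Y}\xi-\sum_{X}\xi\le2.$$
Hence $\sum_{u,u'}|\xi(u)-\xi(u')|\le4p$, and Bourgain's theorem gives $\sum_{u,u'}dist(u,u')=O(p\log p)$. Wires for the $p$ diagonal pairs add at most $2p$.

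For every $\ell$ we can therefore choose one wire per pair with average length $O(\log p/p)$. Now apply the minimax theorem to the game in which one player chooses these wires, the other chooses a vertex, and the payoff is the fraction of wires visiting it. The marginals of an optimal mixed choice of wires are the required distributions. ∎

### 6.2 Proof of Theorem 2

**Case 1.** The empty coalition has no variables. For any other coalition, map each vertex of a dependency graph to its group by $\pi$. This is well defined, since merged states have the same scope. Each fibre has at most $(m+1)b$ vertices. Arcs map to arcs or single vertices, and terminals map to terminals.

It follows that $\pi^{-1}(cl(S))\subseteq cl(\pi^{-1}(S))$. So every $\pi^{-1}(S)$-region maps into an $S$-region. Pushing weights forward along $\pi$ shows that the query has width at most $(m+1)bw$. Apply Theorem 1(3).

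**Case 2.** We use Tseitin formulae on cubic expanders. They require linear resolution width [7], which by [5] gives the following fact. There is $\beta>0$ such that, for every large multiple $N$ of 8, there is an unsatisfiable 3-CNF $F$ with $N$ clauses and eight occurrences of each variable, together with a nonempty family $\mathcal F$ of partial assignments such that:

- $\mathcal F$ is closed under restriction, and no member falsifies a clause;
- a member assigning fewer than $\beta N$ variables extends within $\mathcal F$ to any further variable.

*Placing the formula.* Place each variable and clause of $F$ independently at a uniformly random vertex of $W$. For each occurrence of a variable in a clause, draw a wire from the variable's place to the clause's place, as in Lemma 2.

The number of wires visiting a vertex has mean at most $3\eta N$. Its variance is $O(N)$, since wires sharing neither a variable nor a clause are independent. As $H$ is fixed, Chebyshev's inequality gives, for large $N$, an outcome in which every vertex is visited by at most $4\eta N$ wires.

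Consider a wire for a variable $z$, running from $h_0$ to $h_r$. It turns from $\downarrow$ to $\uparrow$ at terminals $t_1,\dots,t_r$, and from $\uparrow$ to $\downarrow$ at vertices $h_1,\dots,h_{r-1}$. Its stretches give directed paths in $H$ from both $h_{j-1}$ and $h_j$ to $t_j$. Put a fresh *copy* $y_j$ of $z$ at $t_j$. Form a CNF $F'$ by placing:

- the two clauses of $y_j\leftrightarrow y_{j+1}$ at $h_j$, for each wire and $1\le j<r$;
- a chain of equivalences between the first copies on the eight wires of $z$, at the place of $z$;
- each clause of $F$ at its place, written with the last copies on its three wires.

Then $F'$ is unsatisfiable, and every copy occurs in it with both signs. Each literal occurrence has a designated path from its clause to its copy. Each stretch serves at most four occurrences.

*The model.* Each group contains a *hub*, a good state, a bad state, and a state for every clause placed there. At a hub, the opponent moves to the local good state, to a local clause state, or to the hub of an out-neighbour.

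For each copy $y$, its terminal group contains a class $\{y^0,y^1\}$ of $\sim_a$, where $a$ chooses a bit. At $y^i$, the bit $i$ leads to good and the other bit leads to bad.

At a clause state, $a$ chooses a literal. Play then follows a private chain of states, one in each group along the designated path. The chain leads to $y^1$ for the literal $y$, and to $y^0$ for $\neg y$.

Every group has $O(1+\eta N)$ states, so we obtain an $(H,b)$-model with $N=\Omega(bw/\log w)$. From the root hub, the opponent can reach every clause state. A winning uniform strategy would therefore satisfy $F'$, so $\varphi_0$ is false there.

*The residual arena.* Step (R1) deletes only the good states and the hubs that cannot reach a clause state. Step (R2) deletes only unreachable bad states. It merges nothing: the only candidates are pairs $y^0,y^1$, and their predecessors have different scopes. Step (R3) replaces the remaining bad states by $\bot$. The shared variables correspond exactly to the copies.

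*The surviving views.* Put $var(v)=\emptyset$ for a hub $v$. For any other vertex of the dependency graph, let $var(v)$ be the set of variables of $F$ that have a copy reachable from $v$. Then $|var(v)|\le3$. Write $var(C)$ for the union over $v\in C$.

The non-hub vertices form an acyclic subgraph closed under out-neighbours. If $v\in cl(C)$ is not a hub, each path from $v$ to a copy meets $C$ at a non-hub vertex. Hence $var(v)\subseteq var(C)$ for all $v\in cl(C)$.

For $\tau\in\mathcal F$, define a labelling $f_\tau$ on the vertices $v$ with $var(v)\subseteq\operatorname{dom}\tau$. A copy of $z$ gets $\tau(z)$. A hub gets rank 0 and its only action. Other nodes are labelled by (1), in reverse topological order, with the fixed tie-breaking. The label of $v$ depends only on $\tau|_{var(v)}$.

Every labelled clause state has rank 0, because copies of one variable agree and $\tau$ falsifies no clause of $F$. So the constraints at hubs hold. The remaining constraints hold by (1), and $f_\tau$ is consistent.

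Suppose $\operatorname{dom}\tau=var(C)$. Then $f_\tau|_{cl(C)}$ is the completion of $f_\tau|_C$. Indeed, the equations for non-hub nodes have a unique solution, and rank 0 is the least solution at the hubs. Thus, for $|C|\le k$, the pair $(C,f_\tau|_{cl(C)})$ is a $k$-view.

Finally, let $6k\le\beta N$ and $|D|\le k$. Extend $\tau$ within $\mathcal F$ to $var(C)\cup var(D)$, and restrict the result to $var(D)$. This gives a view of the same form on $D$, agreeing with the first view on the overlap. All these views therefore belong to $\mathcal U_k$. Hence $\mathrm{Up}_k$, and with it $TR_k(\varphi_0)$, holds for every $k\le\beta N/6$. Since $N=\Omega(bw/\log w)$, the theorem follows. ∎

## 7 Conclusions

The two approximations of [17] extend to a hierarchy that is polynomial at every level, for all coalitions, and exact at a level linear in the width. In particular, $\mathrm{ATL}_{ir}$ model checking is tractable on explicit models of bounded width, even when their treewidth and their epistemic classes are unbounded.

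The results are theoretical. We have not implemented the bounds, and at level 0 we prove polynomial rather than linear running time. It remains open whether the logarithm in Theorem 2 can be removed.

## References

1. I. Adler. Tree-width and functional dependencies in databases. *PODS*, 2008.
2. I. Adler, G. Gottlob, M. Grohe. Hypertree width and related hypergraph invariants. *European J. Combin.* 28, 2007.
3. R. Alur, T. Henzinger, O. Kupferman. Alternating-time temporal logic. *J. ACM* 49, 2002.
4. S. Arnborg, D. Corneil, A. Proskurowski. Complexity of finding embeddings in a k-tree. *SIAM J. Algebraic Discrete Methods* 8, 1987.
5. A. Atserias, V. Dalmau. A combinatorial characterization of resolution width. *JCSS* 74, 2008.
6. F. Belardinelli, A. Lomuscio, V. Malvone, E. Yu. Approximating perfect recall when model checking strategic abilities: theory and applications. *JAIR* 73, 2022.
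7. E. Ben-Sasson, A. Wigderson. Short proofs are narrow—resolution made simple. *J. ACM* 48, 2001.
8. J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.* 52, 1985.
9. N. Bulling, W. Jamroga. Alternating epistemic mu-calculus. *IJCAI*, 2011.
10. H. Chen, V. Dalmau. Beyond hypertree width: decomposition methods without decompositions. *CP*, 2005.
11. J. Chen, X. Huang, I. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. *JCSS* 72, 2006.
12. V. Dalmau, P. Kolaitis, M. Vardi. Constraint satisfaction, bounded treewidth, and finite-variable logics. *CP*, 2002.
13. A. Darwiche. Causal inference using tractable circuits. arXiv:2202.02891.
14. R. Ganian, M. S. Ramanujan, S. Szeider. Combining treewidth and backdoors for CSP. *STACS*, 2017.
15. W. Jamroga, J. Dix. Model checking $\mathrm{ATL}_{ir}$ is indeed $\Delta_2^P$-complete. *EUMAS*, 2006.
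16. W. Jamroga, M. Knapik. Some things are easier for the dumb and the bright ones (beware of the average!). *IJCAI*, 2019.
17. W. Jamroga, M. Knapik, D. Kurpiewski. Fixpoint approximation of strategic abilities under imperfect information. *AAMAS*, 2017. arXiv:1612.02684.
18. W. Jamroga, M. Knapik, D. Kurpiewski, Ł. Mikulski. Approximate verification of strategic abilities under imperfect information. *Artificial Intelligence* 277, 2019.
19. W. Jamroga, D. Kurpiewski. Pretty good strategies and where to find them. arXiv:2310.16531.
20. D. Kurpiewski, W. Jamroga, Y. Kim. Approximate verification of strategic abilities under imperfect information using local models. *IJCAI*, 2025.
21. D. Kurpiewski, M. Knapik, W. Jamroga. On domination and control in strategic ability. *AAMAS*, 2019.
22. N. Linial, E. London, Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica* 15, 1995.
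23. D. Marx. Can you beat treewidth? *Theory of Computing* 6, 2010.
24. N. Robertson, P. Seymour. Graph minors XIII: the disjoint paths problem. *J. Combin. Theory B* 63, 1995.
25. P.-Y. Schobbens. Alternating-time logic with imperfect recall. *ENTCS* 85(2), 2004.
26. S. Sullivant, K. Talaska, J. Draisma. Trek separation for Gaussian graphical models. *Ann. Statist.* 38, 2010.
27. R. Zheng, R. Sim, A. Varvitsiotis. Solving imperfect-recall games via sum-of-squares optimization. arXiv:2602.21722.
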